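\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\ZB}{\mathbb{Z}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\XF}{\mathfrak{X}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hmu}{\hat{\mu}_n}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\title[Localised Kantorovich--Rubinstein inequalities]{Localised Kantorovich--Rubinstein inequalities, \\ with applications to average-case statistical bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
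Kantorovich--Rubinstein duality bounds the error of an empirical average by a Wasserstein distance times the global Lipschitz constant of the integrand. We ask how much the prefactor must grow when this constant is replaced by the mean of the Lipschitz constants on balls of radius $s$ about the sample points. For $n$ uniform points in $[0,1]^D$ it need not grow at all, to first order, until $\ln(1/s)$ reaches order $(\ln n)^{2/3}$ when $D=2$, or until $s$ falls to order $n^{-1/D}(\ln n)^{1/(D-2)}$ when $D\geq3$. Between these thresholds and the covering scale we find the exact first-order asymptotics of the best prefactor. For $D\geq3$ the constant is explicit, and comes from a sharp Sobolev inequality for local Lipschitz constants in which a cone is extremal. We also show, on every metric Polish probability space, that if the prefactor can be taken equal to the radius then the measure disintegrates along sample-centred balls $24$ times as large. This proves a conjecture of Fill and MacDonald, with rates.
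\end{abstract}

\maketitle

\section{Introduction}

Kantorovich--Rubinstein duality is a standard way to control the empirical average of a function that may itself depend on the sample. Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on a metric space $(\XF,d)$, let $\hmu$ be their empirical measure, and write $\mu f$ for $\int f\,d\mu$. Then
\begin{equation}\label{eq:KR}
|\hmu f-\mu f|\leq W_1(\mu,\hmu)\,\|f\|_{\Lip}
\end{equation}
for all Lipschitz $f$, and no smaller prefactor will do. One steep region, however small, is enough to make this bound useless. Fill and MacDonald \cite{FM} therefore introduced the \emph{average-case} bound
\begin{equation}\label{eq:FM}
|\hmu f-\mu f|\leq r\,\hat\EC_r(f),\qquad\text{where}\quad \hat\EC_r(f):=\frac1n\sum_{i=1}^n\|f\|_{\Lip,B(X_i,r)}
\end{equation}
and $\|f\|_{\Lip,B}$ is the Lipschitz constant of $f$ on the closed ball $B$. They derive \eqref{eq:FM} from a \emph{disintegration} $\mu=n^{-1}\sum_i\mu_i$ into probability measures carried by the balls $B(X_i,r)$. Their aim is to have $r=O(W_1(\mu,\hmu))$, so that \eqref{eq:FM} improves on \eqref{eq:KR} up to a constant. As we shall see, this is impossible on cubes of dimension $D\geq2$.

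The number $r$ plays two roles in \eqref{eq:FM}, however: it is both the prefactor and the radius. To separate them, let $K_n(s)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:K}
|\hmu f-\mu f|\leq K_n(s)\,\hat\EC_s(f)\quad\text{for all Lipschitz }f:\XF\to\RB,
\end{equation}
with $K_n(s)=\infty$ if no finite constant works. Then $K_n(s)$ is nonincreasing in $s$, and it equals $W_1(\mu,\hmu)$ once $s\geq\operatorname{diam}\XF$. Our question is this: \emph{how small can $s$ be made before $K_n(s)$ departs from $W_1(\mu,\hmu)$, and how does it grow from then on?} Theorem \ref{thm:main} below answers it for the cube. We describe the results in the order in which they are proved.

Section \ref{sec:converse} explains why the two roles have to be separated. As in \cite{FM}, a metric Polish probability space is a Polish space with a compatible metric and a Borel probability measure. It is \emph{$(n,\epsilon,r)$-average-case approximable} if, with probability at least $1-\epsilon$, \eqref{eq:FM} holds for all Lipschitz $f$. It is \emph{$(n,\epsilon,r)$-disintegrable} if, with probability at least $1-\epsilon$, a disintegration as above exists.

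\begin{theorem}\label{thm:converse}
Every $(n,\epsilon,r)$-average-case approximable metric Polish probability space is $(n,3\epsilon,24r)$-disintegrable.
\end{theorem}

Together with \cite[Proposition 3.8]{FM}, this proves that the asymptotic forms of the two properties are equivalent, which is \cite[Conjecture 6.2]{FM}. It also shows that their rates agree up to universal constants. Now a disintegration at radius $r$ is a coupling that witnesses $W_\infty(\mu,\hmu)\leq r$. On the cube, $W_\infty/W_1$ has order $(\ln n)^{1/4}$ if $D=2$ \cite{AKT,LS} and $(\ln n)^{1/D}$ if $D\geq3$ \cite{SY}. Hence \eqref{eq:FM} must lose these factors.

In Section \ref{sec:sobolev} we prove the functional inequality that governs $K_n(s)$ for $D\geq3$. From here on $\RB^D$ has its Euclidean metric, and $\omega_D$ is the volume of its unit ball.

\begin{theorem}\label{thm:sobolev}
Let $D\geq3$. Every Lipschitz function $f:\RB^D\to\RB$ that vanishes at infinity satisfies
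\[
\|f\|_{L^2}\leq\kappa_D\int_{\RB^D}\|f\|_{\Lip,B(x,1)}\,dx,\qquad
\kappa_D^2:=\frac{2\,(D+2)^{D+1}(D-2)^{D-2}}{(D+1)\,(2D)^{2D}\,\omega_D}.
\]
Equality holds for the cone $f(x)=(R_D-|x|)_+$, where $R_D:=(D+2)/(D-2)$.
\end{theorem}

Section \ref{sec:cube} contains our main result. Cheng, Otto, Palmieri and Wachtel \cite[Theorem 1]{COPW} recently showed that, for the uniform measure on the unit square, $\sqrt n\,\EB W_\infty(\mu,\hmu)\sim c_*(\ln\sqrt n)^{3/4}$ for a constant $c_*\in(0,\infty)$. Set
\[
\Phi_n(s):=\begin{cases}
c_*\,\dfrac{(\ln(1/s))^{3/4}}{\sqrt n}&\text{if }D=2,\\[3mm]
\kappa_D\sqrt{\dfrac{2^D\ln(1/s)}{n\,s^{D-2}}}&\text{if }D\geq3.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\mu$ be uniform on $[0,1]^D$, where $D\geq2$. Suppose that $s\equiv s(n)\to0$ and $ns^D/\ln n\to\infty$. Then, with probability tending to $1$,
\[
(1-o(1))\max\{W_1(\mu,\hmu),\,\Phi_n(s)\}\leq K_n(s)\leq(1+o(1))\big(W_1(\mu,\hmu)+\Phi_n(s)\big).
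\]
\end{theorem}

The theorem determines $K_n(s)$ to first order whenever one of the two terms is negligible beside the other, and within a factor of $2+o(1)$ otherwise. Its range extends almost to the covering radius, which has order $(\ln n/n)^{1/D}$ and below which $K_n(s)=\infty$. In Section \ref{sec:rates} we read off the thresholds announced in the abstract. Above them, the global Lipschitz constant in \eqref{eq:KR} may be replaced by $\hat\EC_s(f)$ at the cost of a factor $1+o(1)$.

The two ends of the range of $s$ correspond to classical matching theorems, for $W_1$ \cite{AKT,DY,DSS} and for $W_\infty$ \cite{LS,SY,GS,COPW}. We know of no earlier study of the range between them. The closest work besides \cite{FM} is that of Hou et al.\ \cite{Hou}, who apply \eqref{eq:KR} on each cell of a partition and pay an additive term for the fluctuation of the cell counts. We split $f$ in the same way, but must bound that term too by $\hat\EC_s(f)$, with the best constant. Uniform convergence under a different notion of average slope is studied in \cite{AGK}. The planar case of Theorem \ref{thm:main} uses a result from the preprint \cite{COPW}; the case $D\geq3$ and Theorems \ref{thm:converse} and \ref{thm:sobolev} do not.

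\section{The converse theorem for average-case bounds}\label{sec:converse}

We use two known facts. By \cite[Theorem 2.4 and (3.2)]{FM}, a disintegration at radius $R$ exists if and only if
\begin{equation}\label{eq:hall}
\mu\Big(\bigcup_{i\in I}B(X_i,R)\Big)\geq\frac{|I|}{n}\quad\text{for all }I\subseteq\{1,\dots,n\}.
\end{equation}
Also, the numbers $N_v$ of sample points in disjoint sets are negatively associated \cite{JP}. Thus, for nonnegative nonincreasing functions $\psi_v$,
\begin{equation}\label{eq:NA}
\EB\prod_v\psi_v(N_v)\leq\prod_v\EB\,\psi_v(N_v).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We may assume that $\epsilon<1/3$. Let $G$ be an event of probability at least $1-\epsilon$ on which the sample lies in $\operatorname{supp}\mu$ and \eqref{eq:FM} holds for all Lipschitz $f$. Let $V$ be a maximal subset of $\operatorname{supp}\mu$ whose points are at mutual distance at least $3r$.

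On $G$, the open ball of radius $3r/2$ about each $v\in V$ contains a sample point. Otherwise $(r/2-d(\cdot,v))_+$ would have positive integral and vanish on every $B(X_i,r)$, contradicting \eqref{eq:FM}. These balls are disjoint, so $V$ is finite. Partition $\operatorname{supp}\mu$ into the Voronoi cells $Q_v$ of $V$, breaking ties by a fixed order, and put $p_v:=\mu(Q_v)$. Each cell has diameter at most $6r$ and is occupied on $G$. By \eqref{eq:NA},
\[
1-\epsilon\leq\prod_v\big(1-(1-p_v)^n\big),\qquad\text{whence}\qquad\sum_v(1-p_v)^n\leq-\ln(1-\epsilon)\leq2\epsilon.
\]
The event $\hmu(Q_v)>4p_v$ is impossible if $p_v\geq1/4$. Otherwise, by Chernoff's bound, its probability is at most $e^{-(4\ln4-3)np_v}\leq e^{-2np_v}\leq(1-p_v)^n$. So with probability at least $1-3\epsilon$, the event $G$ occurs and $\hmu(Q_v)\leq4\mu(Q_v)$ for all $v$. We show that \eqref{eq:hall} then holds with $R=24r$.

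Given a nonempty $I$, let $\delta(x):=\min_{i\in I}d(x,X_i)$. Let $f$ equal $1$ where $\delta\leq7r$, equal $0$ where $\delta\geq17r$, and be linear in $\delta$ in between. Let $U$ be the union of the cells that meet $\{6r<\delta<18r\}$, so that $U\subseteq\{0<\delta<24r\}$. The function $f$ is $(10r)^{-1}$-Lipschitz, and it is constant on $B(X_i,r)$ whenever $X_i\notin U$. Hence \eqref{eq:FM} gives
\begin{equation}\label{eq:ramp}
\frac{|I|}n+\int_Uf\,d\hmu\leq\hmu f\leq\mu f+\frac{\hmu(U)}{10}\leq\mu\{\delta\leq24r\}-\int_U(1-f)\,d\mu+\frac{\hmu(U)}{10}.
\end{equation}
On each cell $Q$ the oscillation of $f$ is at most $6/10$, and so
\[
\int_Qf\,d\hmu+\int_Q(1-f)\,d\mu\geq\frac{\hmu(Q)}4\Big(\inf_Qf+1-\sup_Qf\Big)\geq\frac{\hmu(Q)}{10}.
\]
Summing over the cells in $U$ and using \eqref{eq:ramp}, we obtain $|I|/n\leq\mu\{\delta\leq24r\}$.
\end{proof}

\section{The Sobolev inequality for local Lipschitz constants}\label{sec:sobolev}

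From now on $C$ and $c$ denote positive constants that depend only on $D$, and $C_\eta$ may also depend on $\eta$. We write $\bar f_Q$ for the mean of $f$ over $Q$. In this section $D\geq3$ and $p:=D/(D-1)<2$. For Lipschitz $f$ on $\RB^D$, put
\[
L_f(x):=\|f\|_{\Lip,B(x,1)}=\operatorname*{ess\,sup}_{B(x,1)}|\nabla f|,\qquad\EC(f):=\int_{\RB^D}L_f.
\]
For almost every $y$ we have $L_f\geq|\nabla f(y)|$ throughout the open unit ball about $y$. If $f$ vanishes at infinity, this and the Gagliardo--Nirenberg--Sobolev inequality give the first two of the bounds
\begin{equation}\label{eq:apriori}
\|f\|_{\Lip}\leq C\EC(f),\qquad\|f\|_{L^p}\leq C\EC(f),\qquad\|f\|_{L^\infty}\leq C\EC(f),
\end{equation}
and the third follows from them. Hence $\kappa:=\sup\|f\|_{L^2}/\EC(f)$ is finite, where the supremum is over nonzero Lipschitz $f$ that vanish at infinity and have $\EC(f)<\infty$. We call $f$ \emph{extremal} if it attains the supremum.

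We must show that $\kappa=\kappa_D$. We begin with a local form of the inequality, which will be used again in Section \ref{sec:cube}.

\begin{lemma}\label{lem:box}
Let $Q\subset\RB^D$ be a box whose sides have ratios at most $6$. For every Lipschitz $f$ on $\RB^D$ and every $\eta>0$,
\[
\|f-\bar f_Q\|_{L^2(Q)}\leq(\kappa+\eta)\int_QL_f+C_\eta\int_{\{\dist(\cdot,\partial Q)<1\}}L_f.
\]
\end{lemma}

\begin{proof}
Call the two integrals $m$ and $b$. At any point $z$, the slope of $f$ in any direction is at most $\omega_D^{-1}\int_{B(z,1)}L_f$. Integrating this shows that $f$ changes by at most $2b/\omega_D$ along any segment in $\partial Q$. Any two points of $\partial Q$ are joined by at most three such segments, so the interval $f(\partial Q)$ has length at most $Cb$.

Let $f_0$ be the truncation of $f$ to this interval, and let $f_1:=(f-f_0)\mathbf 1_Q$. Then $f_1$ is Lipschitz and $|\nabla f_1|\leq|\nabla f|\mathbf 1_Q$, so $\|f_1\|_{L^2}\leq\kappa\EC(f_1)\leq\kappa(m+b)$. After subtracting its mean over $Q$, the function $f_0$ is bounded by $Cb$. By the Sobolev--Poincar\'e inequality, which is scale invariant, it also has $L^p(Q)$ norm at most $Cm$. Its $L^2(Q)$ norm is therefore at most $Cm^{p/2}b^{1-p/2}\leq\eta m+C_\eta b$. The lemma follows, since $\bar f_Q$ is the constant nearest to $f$ in $L^2(Q)$.
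\end{proof}

\begin{lemma}\label{lem:exist}
An extremal function exists.
\end{lemma}

\begin{proof}
We argue by concentration-compactness \cite{Lions}. Let $\EC(f)=1$, tile $\RB^D$ by cubes $Q$ of side $M>2$, and put $a_Q:=\|f-\bar f_Q\|_{L^2(Q)}$. Averaging Lemma \ref{lem:box} over translates of the tiling, we find one for which $\sum_Qa_Q\leq\kappa+\eta+C_\eta/M$. By \eqref{eq:apriori} and H\"older's inequality, the function $F:=\sum_Q\bar f_Q\mathbf 1_Q$ has $\|F\|_{L^p}\leq C$ and $\|F\|_{L^\infty}\leq CM^{1-D}$. Hence $\|F\|_{L^2}^2\leq CM^{2-D}$, and
\[
\max_Q\|f\|_{L^2(Q)}\geq\max_Qa_Q\geq\frac{\sum_Qa_Q^2}{\sum_Qa_Q}\geq\frac{\|f\|_{L^2}^2-CM^{2-D}}{\kappa+\eta+C_\eta/M}.
\]

Now let $\EC(f_j)=1$ and $\|f_j\|_{L^2}\to\kappa$. By the last display, for each $\epsilon\in(0,1/4]$ there is $M_\epsilon$ such that, for all large $j$, some cube $Q_{j,\epsilon}$ of side $M_\epsilon$ has $\int_{Q_{j,\epsilon}}f_j^2\geq(1-\epsilon)\kappa^2$. Any two such cubes for the same $j$ intersect. Translate $f_j$ so that $0\in Q_{j,1/4}$; then the cubes $Q_{j,\epsilon}$ stay in a bounded set for each $\epsilon$.

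By \eqref{eq:apriori}, a subsequence converges locally uniformly to a Lipschitz function $f$, and it follows that $\|f\|_{L^2}=\kappa$. Being Lipschitz and square integrable, $f$ vanishes at infinity. Finally $L_f\leq\liminf L_{f_j}$ pointwise, so $\EC(f)\leq1$ by Fatou's lemma.
\end{proof}

The next step uses the method of bisection and reflection of Lopes \cite{Lopes} and Mari\c{s} \cite{Maris}. They conclude by using the regularity of minimisers, which is not available here. We use instead the equality case in the reflection of $L_f$. For $t>0$, let $A_t$ be the support of Lebesgue measure restricted to $\{|\nabla f|>t\}$. Then
\[
U_t:=\{L_f>t\}=\{\dist(\cdot,A_t)<1\},
\]
and $A_t$ is compact when $\EC(f)<\infty$.

\begin{lemma}\label{lem:radial}
There is an extremal function for which $\overline{U_t}$ is rotation invariant for every $t>0$.
\end{lemma}

\begin{proof}
Let $f$ be extremal, and let $H$ and $H'$ be the two closed half-spaces bounded by a hyperplane. Let $f^H$ agree with $f$ on $H$ and be symmetric in $\partial H$. For $x\in H$, the reflection of $B(x,1)\setminus H$ lies in $B(x,1)\cap H$, so
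\begin{equation}\label{eq:reflect}
L_{f^H}(x)=\operatorname*{ess\,sup}_{B(x,1)\cap H}|\nabla f|\leq L_f(x).
\end{equation}
Thus $\EC(f^H)+\EC(f^{H'})\leq2\EC(f)$. If $\partial H$ bisects $\int f^2$, then $f^H$ and $f^{H'}$ have the same $L^2$ norm as $f$. Both are then extremal, and equality holds in \eqref{eq:reflect} for almost every $x\in H$.

Apply this to bisecting hyperplanes normal to each coordinate axis in turn. Each reflection preserves the earlier symmetries, so after a translation we obtain an extremal $f$ with $f(-x)=f(x)$. Now \emph{every} hyperplane through $0$ bisects $\int f^2$. Fix $t$ with $A_t\neq\varnothing$, and write $\delta:=\dist(\cdot,A_t)$. If $0\in\partial H$, equality in \eqref{eq:reflect} shows that almost every $x\in U_t\cap H$ has $\dist(x,A_t\cap H)<1$. By continuity,
\begin{equation}\label{eq:rigid}
\dist(x,A_t\cap H)\leq1\quad\text{whenever }\delta(x)\leq1,\ 0\in\partial H\text{ and }x\in\operatorname{int}H.
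\end{equation}

Suppose that $\delta(z)>1$. Let $y\in A_t$ be nearest to $z$, and let $x$ be the point of the segment $[y,z]$ with $|x-y|=1$. Then $y$ is the only point of $A_t$ in $B(x,1)$. If $x$ and $y$ were linearly independent, there would be a half-space with $0\in\partial H$, $x\in\operatorname{int}H$ and $y\notin H$, contradicting \eqref{eq:rigid}. So $0$, $y$ and $z$ are collinear.

Where $\delta$ is differentiable we have $\nabla\delta(z)=(z-y)/|z-y|$. The Lipschitz function $\max\{\delta,1\}$ therefore has a radial gradient almost everywhere, and so it is rotation invariant. Hence so is $\overline{U_t}=\{\delta\leq1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
For $0\leq\rho\leq R$, let $T_{\rho,R}(x):=\min\{R-\rho,(R-|x|)_+\}$. We first show that one of these truncated cones is extremal.

Take $f$ from Lemma \ref{lem:radial}, and put $J_t:=\{|y|:y\in A_t\}$. By rotation invariance, $\overline{U_t}=\{x:\dist(|x|,J_t)\leq1\}$. This set has the same volume as $U_t$, because positive level sets of a distance function are null. Let $f_t(x)$ be the Lebesgue measure of $J_t\cap[|x|,\infty)$. For almost every $y$ we have $|\nabla f(y)|\leq\int_0^\infty\mathbf 1(|y|\in J_t)\,dt$. Integrating along rays gives $|f|\leq\int_0^\infty f_t\,dt$ almost everywhere.

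Filling the gaps of $J_t$ of length at most $2$ leaves finitely many intervals $[\rho_i,R_i]$ at mutual distance greater than $2$. Then $f_t\leq\sum_iT_{\rho_i,R_i}$, and hence
\begin{equation}\label{eq:layers}
\|f_t\|_{L^2}\leq\sum_i\|T_{\rho_i,R_i}\|_{L^2}\leq\kappa\sum_i\EC(T_{\rho_i,R_i})\leq\kappa\,|U_t|.
\end{equation}
On the other hand, Minkowski's inequality gives $\int_0^\infty\|f_t\|_{L^2}\,dt\geq\|f\|_{L^2}=\kappa\int_0^\infty|U_t|\,dt$. So equality holds throughout \eqref{eq:layers} for almost every $t$, and some $T_{\rho,R}$ with $\rho<R$ is extremal.

It remains to find $\rho$ and $R$. With $a:=R+1$ and $b:=(\rho-1)_+$, we have
\[
\|T_{\rho,R}\|_{L^2}^2=\omega_DN,\quad N:=2\int_\rho^R(R-u)u^D\,du,\qquad\EC(T_{\rho,R})=\omega_DS,\quad S:=a^D-b^D.
\]
Suppose that $\rho>1$. Then both partial derivatives of $\ln N-2\ln S$ vanish. Dividing one of the resulting equations by the other gives
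\[
\frac1{R-\rho}\int_\rho^R\frac{u^D}{a^{D-1}}\,du=\rho\Big(1+\frac1b\Big)^{D-1}.
\]
The left side is less than $(R+\rho)/2$ and the right side exceeds $\rho+D-1$. Hence $R-\rho>2(D-1)\geq4$. Since $N$ is homogeneous of degree $D+2$, the same two equations and Euler's identity give $(D+2)S=2D(Ra^{D-1}-\rho b^{D-1})$, that is,
\[
(D-2)S=2D\,(a^{D-1}+b^{D-1}).
\]
But $S\geq(a-b)(a^{D-1}+b^{D-1})$, so $R-\rho+2=a-b\leq2D/(D-2)\leq6$. This is a contradiction.

Thus $\rho\leq1$. In this range $S$ does not depend on $\rho$ and $N$ is strictly decreasing in $\rho$, so $\rho=0$. Therefore
\[
\kappa^2=\max_{R>0}\frac{2R^{D+2}}{(D+1)(D+2)\,\omega_D\,(R+1)^{2D}}.
\]
The maximum is attained at $R=R_D$ and equals $\kappa_D^2$.
\end{proof}

\section{The unit cube}\label{sec:cube}

In this section we prove Theorem \ref{thm:main}. Throughout, $\XF=[0,1]^D$, the measure $\mu$ is uniform, $\xi:=\hmu-\mu$, and $w(n):=\EB W_1(\mu,\hmu)$. We abbreviate ``with probability tending to $1$'' to ``w.h.p.'' For an integer $k$, divide $\XF$ into $k^D$ congruent cubes, called \emph{cells}, and let $\Pi_kf$ equal $\bar f_q$ on each cell $q$. When $D=2$, attach independent standard normal variables $g_q$ to the cells and put
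\[
G_k(f):=k^{-1}\sum_qg_q\bar f_q,\qquad\text{so that}\qquad\operatorname{Var}G_k(f)\leq\|f\|_{L^2}^2.
\]
We rely on the following known results.

\begin{theorem}\label{thm:known}
{\rm (i)} If $D=2$, then $w(n)\asymp\sqrt{(\ln n)/n}$. If $D\geq3$, then $n^{1/D}w(n)$ has a finite positive limit.

{\rm (ii)} Let $D=2$ and $\Gamma_k:=\sup\{G_k(f-\mu f):f\text{ Lipschitz},\ \int|\nabla f|\leq1\}$. Then $\EB\Gamma_k\sim c_*(\ln k)^{3/4}$.
\end{theorem}

For (i), see \cite{AKT} and \cite{DY,DSS}. By the coarea formula, $\Gamma_k$ is the supremum over sets $\Sigma$ of $G_k(\mathbf 1_\Sigma-\mu(\Sigma))$ divided by the relative perimeter of $\Sigma$. In that form, and rescaled to unit cells, (ii) is \cite[Theorem 2 and Section 3.4]{COPW}. Since $\sqrt n\,w(n)\to\infty$, the bounded differences inequality shows that $W_1(\mu,\hmu)/w(n)\to1$ in probability.

\subsection{Monotonicity of the mean cost}

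We need to know that transport within a small cell costs no more per point, to first order, than transport in the whole cube. In the plane we first pass to Gaussian noise. The device of laying the rows of cells end to end appears in \cite[Theorem 4.14]{FM}, and it is used for the present purpose in \cite[Lemmas 4 and 5]{COPW}.

\begin{lemma}\label{lem:KMT}
Let $D=2$ and $n\geq2$. The sample can be coupled with $G_k$ so that, for all Lipschitz $f$,
\[
\big|\sqrt n\,\xi(\Pi_kf)-G_k(f-\mu f)\big|\leq\frac{2k\Delta}{\sqrt n}\int|\nabla f|,\qquad\text{where }\EB\Delta\leq C\ln n.
\]
\end{lemma}

\begin{proof}
By \cite{KMT}, the empirical distribution function $F_n$ of $n$ uniform variables on $[0,1]$ can be coupled with a Brownian bridge $\beta$ so that $\Delta:=\sup_t|n(F_n(t)-t)-\sqrt n\beta(t)|$ has mean at most $C\ln n$. List the cells as $q_1,\dots,q_{k^2}$, with consecutive cells sharing a side. Place $X_i$ uniformly in $q_m$ when the $i$th uniform variable lies in $((m-1)/k^2,m/k^2]$. The increments of $\beta$ over these intervals may be realised as $G_k(\mathbf 1_{q_m}-k^{-2})$. Summation by parts bounds the left side by $n^{-1/2}\Delta\sum_m|\bar f_{q_m}-\bar f_{q_{m+1}}|$, and the $m$th term of this sum is at most $k\int_{q_m\cup q_{m+1}}|\nabla f|$.
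\end{proof}

The next proof compares the dual transport problem with its superadditive version under zero boundary values, as is done for related costs in \cite{BB,AGT}. We show that the two versions agree to first order by folding the test functions.

\begin{lemma}\label{lem:mono}
As $m\to\infty$, one has $m^{1/D}w(m)\leq(1+o(1))\,n^{1/D}w(n)$ uniformly in $n\geq m$.
\end{lemma}

\begin{proof}
For $D\geq3$ this follows from Theorem \ref{thm:known}(i), so let $D=2$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\XF$ with mean zero, and let $\mathcal L_0$ be the set of $1$-Lipschitz functions that vanish on $\partial\XF$. For $k$ a power of $2$, put
\[
\lambda(k):=\EB\sup_{\mathcal L}G_k,\qquad\lambda_0(k):=\EB\sup_{\mathcal L_0}G_k.
\]
Clearly $\lambda_0(k)\leq\lambda(k)+C$. Gluing four rescaled members of $\mathcal L_0$ shows that $\lambda_0(2k)\geq\lambda_0(k)$.

If $N_q$ is the number of sample points in $q$, then Theorem \ref{thm:known}(i), applied in each cell, gives
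\[
\EB\sup_{f\in\mathcal L}|\xi(f-\Pi_kf)|\leq\frac C{nk}\sum_q\EB\sqrt{N_q\ln(2+N_q)}\leq C\sqrt{\frac{\ln(2+n/k^2)}n}.
\]
Let $k_n$ be the largest power of $2$ not exceeding $\sqrt n/\ln n$. By the last display and Lemma \ref{lem:KMT}, $\sqrt n\,w(n)=\lambda(k_n)+O(\sqrt{\ln\ln n})$. In particular $\lambda(k)\asymp\sqrt{\ln k}$. Since $k_n$ is eventually nondecreasing, it now suffices to prove that $\lambda_0(k)\geq\lambda(k)-o(\sqrt{\ln k})$.

Fix a small negative power $\eta$ of $2$, and put $\tau:=\sqrt\eta$. Cover $\mathcal L$ by finitely many sets $\mathcal L_u:=\{f\in\mathcal L:\|f-u\|_\infty\leq\eta\}$ with $u\in\mathcal L$. By the Gaussian Poincar\'e inequality, each $\sup_{\mathcal L_u}G_k$ has variance at most $2$. So one of these $u$ satisfies $\EB\sup_{\mathcal L_u}G_k\geq\lambda(k)-C_\eta$.

Divide $\XF$ into squares $P$ of side $\eta$, with centres $x_P$. Given $b\in\RB$, call $P$ \emph{bad} if $\dist(u(x_P),b+\tau\ZB)\leq2\eta$ or $\dist(P,\partial\XF)<\tau$, and \emph{good} otherwise. By averaging over $b\in[0,\tau)$, we can choose $b$ so that the bad squares have total area at most $12\tau$. For $f\in\mathcal L_u$, define
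\[
f^\flat(x):=\min\{\dist(f(x),b+2\tau\ZB),\ \dist(x,\partial\XF)\},
\]
which belongs to $\mathcal L_0$. On a good square, $|f-u(x_P)|<2\eta$. Hence $f^\flat=\sigma_Pf+c_P$ there, where the sign $\sigma_P$ and the constant $c_P$ do not depend on $f$.

Set $\sigma_P:=1$ on bad squares. For $k\geq1/\eta$, the process $G'(f):=\sum_P\sigma_PG_k(f\mathbf 1_P)$ has the law of $G_k$, and
\[
G'(f^\flat)=G_k(f)+\sum_{P\text{ good}}\sigma_Pc_PG_k(\mathbf 1_P)+\sum_{P\text{ bad}}G_k\big((f^\flat-f)\mathbf 1_P\big).
\]
The first sum has mean zero and does not depend on $f$. The function $f^\flat-f$ is $2$-Lipschitz and bounded by $3$. By rescaling, the supremum over $f$ of the modulus of each term in the second sum therefore has mean at most $2\eta^2\lambda(\eta k)+3\eta$. It follows that $\lambda_0(k)\geq\lambda(k)-C\tau\sqrt{\ln k}-C_\eta$. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Reduction to cell averages}

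Let $s$ be as in Theorem \ref{thm:main}, and write $\Phi:=\Phi_n(s)$. Choose integers $k\equiv k(n)$ with $ks\to\infty$ so slowly that
\begin{equation}\label{eq:k}
(ks)^D=o(\ln(1/s))\qquad\text{and}\qquad k^D\ln n=o(n).
\end{equation}
Then $\ln k\sim\ln(1/s)$, and the cells have diameter $h:=\sqrt D/k=o(s)$. At most $(k+1)^{2D}$ boxes are unions of cells, so Bernstein's inequality gives, w.h.p.,
\begin{equation}\label{eq:boxes}
|\xi(Q)|\leq C\sqrt{\mu(Q)(\ln k)/n}=o(\mu(Q))\quad\text{for all such boxes }Q.
\end{equation}
Put $\EC_r(f):=\int_\XF\|f\|_{\Lip,B(x,r)}\,dx$, with balls taken in $\XF$, and note that $\int|\nabla f|\leq\EC_r(f)$. If $x$ and $X_i$ share a cell, then $B(x,s-h)\subseteq B(X_i,s)\subseteq B(x,s+h)$. So \eqref{eq:boxes} implies that
\begin{equation}\label{eq:compare}
(1-o(1))\,\EC_{s-h}(f)\leq\hat\EC_s(f)\leq(1+o(1))\,\EC_{s+h}(f)\quad\text{for all Lipschitz }f.
\end{equation}

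\begin{proposition}\label{prop:fine}
W.h.p., every Lipschitz $f$ satisfies
\[
|\xi(f-\Pi_kf)|\leq\big[(1+o(1))\,w(n)+o(\Phi)\big]\,\hat\EC_s(f).
\]
\end{proposition}

\begin{proof}
Group the cells into boxes $P$ of diameter at most $s$ and volume at least $cs^D$. Let $T_P$ be the supremum of $\int_P(g-\Pi_kg)\,d\hmu$ over $1$-Lipschitz functions $g$ on $P$. Since $f-\Pi_kf$ has $\mu$-integral zero on each cell,
\[
|\xi(f-\Pi_kf)|\leq\sum_PT_P\,\|f\|_{\Lip,P}\leq\max_P\frac{T_P}{\hmu(P)}\cdot\hat\EC_s(f).
\]
Condition on the cell in which each $X_i$ falls, and assume \eqref{eq:boxes}. Then $N_q\sim n/k^D\to\infty$ uniformly in $q$. By Lemma \ref{lem:mono}, the conditional mean of $T_P$ is at most
\[
\sum_{q\subseteq P}\hmu(q)\,k^{-1}w(N_q)\leq(1+o(1))\,w(n)\,\hmu(P).
\]
Moving one point within its cell changes $T_P$ by at most $h/n$. By the bounded differences inequality, outside an event of probability $k^{-2D}$, the ratio $T_P/\hmu(P)$ exceeds its conditional mean by at most
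\[
h\sqrt{\frac{D\ln k}{n\,\hmu(P)}}\leq C\,\frac hs\sqrt{\frac{\ln(1/s)}{ns^{D-2}}}=o(\Phi).
\]
A union bound over $P$ completes the proof.
\end{proof}

We always have $K_n(s)\geq W_1(\mu,\hmu)$. In view of \eqref{eq:compare} and Proposition \ref{prop:fine}, Theorem \ref{thm:main} therefore follows from the next proposition, which we prove in the remaining two subsections.

\begin{proposition}\label{prop:coarse}
The following statements hold w.h.p.
\begin{enumerate}
\item[{\rm (i)}] Every Lipschitz $f$ satisfies $|\xi(\Pi_kf)|\leq(1+o(1))\,\Phi\,\EC_{s-h}(f)$.
\item[{\rm (ii)}] Some nonconstant Lipschitz $f$ satisfies $\xi f\geq(1-o(1))\,\Phi\,\EC_{s+h}(f)$.
\end{enumerate}
\end{proposition}

In both subsections we extend functions from $\XF$ to $\RB^D$ by reflection. That is, $\tilde f:=f\circ\pi$, where $\pi(x):=(\dist(x_i,2\ZB))_{i\leq D}$. Since $\pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:fold}
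\|\tilde f\|_{\Lip,B(x,r)}\leq\|f\|_{\Lip,B(\pi(x),r)}.
\end{equation}

\subsection{The square}

\begin{proof}[Proof of Proposition \ref{prop:coarse} for $D=2$]
The Sobolev--Poincar\'e inequality $\|f-\mu f\|_{L^2}\leq C\int|\nabla f|$ and the Gaussian Poincar\'e inequality give $\operatorname{Var}\Gamma_j\leq C$. Suppose that $j\to\infty$ and $j^2\ln n=o(n)$. Considering separately $j\leq n^{1/4}$ and $j>n^{1/4}$, we see that $j(\ln n)/\sqrt n=o(\sqrt{\ln j})$. So Theorem \ref{thm:known}(ii) and Lemma \ref{lem:KMT} give, w.h.p.,
\begin{equation}\label{eq:planar}
\sup\Big\{\xi(\Pi_jf):\int|\nabla f|\leq1\Big\}=(1+o(1))\,c_*\frac{(\ln j)^{3/4}}{\sqrt n}.
\end{equation}
Taking $j=k$ proves (i).

For (ii), take $j$ with $js\to0$ and $\ln j\sim\ln(1/s)$. By \eqref{eq:planar}, w.h.p.\ there is a Lipschitz $u$ with $\int|\nabla u|\leq1$ and $\xi(\Pi_ju)\geq(1-o(1))\Phi$. We choose $u$ as a function of the counts in the $j^2$ cells. Fix a radial Lipschitz probability density $\phi_1$ supported in the unit disc. Put $\phi(x):=j^2\phi_1(jx)$ and $f:=\tilde u*\phi$.

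Let $\phi^+(x):=\sup_{B(x,2s)}\phi$, whose integral is at most $1+Cjs$. Then $\|f\|_{\Lip,B(x,2s)}\leq(|\nabla\tilde u|*\phi^+)(x)$. This convolution is even and $2$-periodic in each coordinate, so its integral over $\XF$ equals $\int\phi^+\cdot\int_\XF|\nabla u|$. Hence $\EC_{s+h}(f)\leq\EC_{2s}(f)\leq1+o(1)$.

It remains to show that the last two terms of
\[
\xi f=\xi(\Pi_ju)+\xi(\Pi_j(f-u))+\xi(f-\Pi_jf)
\]
are $o(\Phi)$ w.h.p. The bound \eqref{eq:boxes} also holds w.h.p.\ with $j$ in place of $k$. Since $\|f-u\|_{L^1(\XF)}\leq C/j$, the second term is then $O(\sqrt{(\ln j)/n})$. Given cell counts that satisfy this bound, the third term has mean zero and variance at most $2\|f-\Pi_jf\|_{L^2}^2/n$. This is at most $C/n$, by the Sobolev--Poincar\'e inequality.
\end{proof}

\subsection{Higher-dimensional cubes}

\begin{proof}[Proof of Proposition \ref{prop:coarse}{\rm (i)} for $D\geq3$]
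Put $r:=s-h$. Fix $\eta\in(0,1/2)$ and $M>3$, and let $\ell\sim Mr$ be a multiple of $1/k$. Let $J$ be the least integer with $2^J\ell>1/2$. For $a\in k^{-1}\ZB\cap[0,\ell)$ and $0\leq j\leq J$, let $\mathcal Q_{a,j}$ be the partition of $\XF$ obtained by cutting each coordinate at the points of
\[
(a+2^j\ell\,\ZB)\cap[2^j\ell,\,1-2^j\ell].
\]
For fixed $a$ these partitions are nested, and $\mathcal Q_{a,J}=\{\XF\}$. The boxes of $\mathcal Q_{a,j}$ are unions of cells, with sides in $[2^j\ell,\,3\cdot2^j\ell]$. Let $f_j$ equal $\bar f_Q$ on each $Q\in\mathcal Q_{a,j}$, and let $\zeta$ equal $\xi(q)/\mu(q)$ on each cell $q$. Since $\xi(\Pi_kf)=\int\zeta f$,
\begin{equation}\label{eq:split}
|\xi(\Pi_kf)|\leq|\xi f_0|+\sum_{Q\in\mathcal Q_{a,0}}\|\zeta\|_{L^2(Q)}\,\|f-\bar f_Q\|_{L^2(Q)}.
\end{equation}
We estimate the random quantities for all $a$ at once, and then choose $a$ to suit $f$.

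\emph{Step 1: large scales.} The Poincar\'e inequality on boxes gives $\|f_j-f_{j+1}\|_{L^1}\leq C2^j\ell\int|\nabla f|$. Since $\xi f_J=0$, it follows from \eqref{eq:boxes} that
\begin{equation}\label{eq:step1}
|\xi f_0|\leq C\sum_{j\geq0}(2^j\ell)^{1-D/2}\sqrt{\frac{\ln k}n}\int|\nabla f|\leq CM^{1-D/2}\,\Phi\,\EC_r(f).
\end{equation}

\emph{Step 2: the noise in a box.} Let $i(Q)$ be the number of facets of $\XF$ touched by $Q\in\mathcal Q_{a,0}$. For large $n$, no two of these facets are opposite. By \eqref{eq:k}, at most $s^{-(D-i)-o(1)}$ pairs $(a,Q)$ have $i(Q)=i$.

The norm $\|\zeta\|_{L^2(Q)}$ is the maximum of $\xi g$ over the $L^2$ unit sphere of functions that are supported in $Q$ and constant on cells. By \eqref{eq:k}, this sphere has dimension $o(\ln(1/s))$, so it has an $\eta$-net of size $s^{-o(1)}$. The maximum over the sphere is at most $(1-\eta)^{-1}$ times the maximum over the net. Each $g$ in the net has variance at most $1$, and $\|g\|_\infty\leq k^{D/2}=o(\sqrt{n/\ln n})$. So Bernstein's inequality gives
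\[
\PB\Big(\xi g>\sqrt{2(D-i+\eta)\ln(1/s)/n}\Big)\leq s^{D-i+\eta-o(1)}.
\]
Now $2^{i+1}(D-i)\leq2^D$ for $0\leq i\leq D$. A union bound therefore shows that w.h.p., for all $(a,Q)$,
\begin{equation}\label{eq:step2}
2^{i(Q)/2}\,\|\zeta\|_{L^2(Q)}\leq(1+C\eta)\sqrt{2^D\ln(1/s)/n}.
\end{equation}

\emph{Step 3: the test function.} Write $L(x):=\|f\|_{\Lip,B(x,r)}$. Reflecting $Q$ in the facets that it touches gives a box $\tilde Q$ made of $2^{i(Q)}$ copies of $Q$, with sides in $[\ell,6\ell]$. Apply Lemma \ref{lem:box}, rescaled from radius $1$ to radius $r$, to $\tilde f$ on $\tilde Q$. By \eqref{eq:fold} and Theorem \ref{thm:sobolev},
\[
2^{-i(Q)/2}\,\|f-\bar f_Q\|_{L^2(Q)}\leq r^{1-D/2}\bigg[(\kappa_D+\eta)\int_QL+C_\eta\int_{\{\dist(\cdot,\partial\tilde Q)<r\}}L\circ\pi\bigg].
\]
Let $S_a$ be the set of points of $\XF$ within distance $r$ of a cutting hyperplane of $\mathcal Q_{a,0}$. The map $\pi$ sends the domain of the last integral into $S_a\cap\{\dist(\cdot,Q)<r\}$, with multiplicity at most $2^D$. Each point is within $r$ of at most $2^D$ boxes, so these integrals sum to at most $C\int_{S_a}L$. A given point lies in $S_a$ for at most a fraction $C/M$ of the values of $a$. Hence, for some $a$,
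\begin{equation}\label{eq:step3}
\sum_{Q\in\mathcal Q_{a,0}}2^{-i(Q)/2}\,\|f-\bar f_Q\|_{L^2(Q)}\leq r^{1-D/2}\big(\kappa_D+\eta+C_\eta/M\big)\,\EC_r(f).
\end{equation}

Combining \eqref{eq:split}--\eqref{eq:step3} with $r\sim s$, we find that w.h.p.
\[
|\xi(\Pi_kf)|\leq\big(1+C\eta+C_\eta/M+CM^{1-D/2}\big)\,\Phi\,\EC_r(f)\quad\text{for all Lipschitz }f.
\]
Taking $\eta$ small and then $M$ large proves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coarse}{\rm (ii)} for $D\geq3$]
Now put $r:=s+h$. On one edge of $\XF$, choose at least $c/s$ points $z$ at distance more than $2(R_D+1)r$ from each other and from the ends of the edge. The cones $g_z(x):=(R_Dr-|x-z|)_+$ have disjoint supports. Exactly a fraction $2^{1-D}$ of each sphere about $z$ of radius at most $(R_D+1)r$ lies in $\XF$. So the equality case of Theorem \ref{thm:sobolev} gives
\begin{equation}\label{eq:cone}
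\|g_z\|_{L^2(\XF)}\geq2^{(D-1)/2}\,\kappa_D\,r^{1-D/2}\,\EC_r(g_z).
\end{equation}

We use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT}. It states that if $S$ is a sum of independent centred variables bounded by $b$, with $\operatorname{Var}S=1$, then $\PB(S>x)\geq e^{-(1+o(1))x^2/2}$ as $x\to\infty$ and $bx\to0$. Here $\operatorname{Var}g_z(X_1)\sim\|g_z\|_{L^2(\XF)}^2$, and after normalisation we may take $b=C(ns^D)^{-1/2}$. So for fixed $\eta\in(0,1)$, each of the events
\[
\xi g_z>\|g_z\|_{L^2(\XF)}\sqrt{2(1-\eta)\ln(1/s)/n}
\]
has probability at least $s^{1-\eta+o(1)}$.

Given the number of sample points in each support, these events are independent. The conditional probability that one of them fails is nonincreasing in the corresponding number. By \eqref{eq:NA}, they all fail with probability at most $(1-s^{1-\eta+o(1)})^{c/s}\to0$. By \eqref{eq:cone}, w.h.p.\ some $z$ therefore has $\xi g_z\geq(\sqrt{1-\eta}-o(1))\,\Phi\,\EC_r(g_z)$. Since $\eta$ is arbitrary, (ii) follows.
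\end{proof}

\section{Localisation rates}\label{sec:rates}

We can now say how far \eqref{eq:KR} may be localised on the cube. For any sequence $s\equiv s(n)\in(0,1)$, put
\[
\theta_n:=\frac{\ln(1/s)}{(\ln n)^{2/3}}\quad\text{if }D=2,\qquad\qquad\theta_n:=\frac{(\ln n)^{1/(D-2)}}{n^{1/D}\,s}\quad\text{if }D\geq3.
\]

\begin{corollary}\label{cor:threshold}
The ratio $K_n(s)/W_1(\mu,\hmu)$ tends in probability to $1$ if $\theta_n\to0$, and to $\infty$ if $\theta_n\to\infty$. It is bounded in probability as $n\to\infty$ if and only if $\theta_n$ is bounded.
\end{corollary}

\begin{proof}
The ratio is at least $1$ and is nonincreasing in $s$. By passing to subsequences and using this monotonicity, we may assume that $\theta_n$ is a positive constant, or that it tends to $0$ or $\infty$ as slowly as we please. Theorem \ref{thm:main} then applies. By Theorem \ref{thm:known}(i), $\Phi_n(s)/w(n)$ has order $\theta_n^{3/4}$ if $D=2$, and order $\theta_n^{(D-2)/2}$ if $D\geq3$.
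\end{proof}

For comparison, \cite[Corollary 4.15]{FM} gives \eqref{eq:FM} with prefactor and radius both of order $(\ln n/n)^{1/(2D)}$. For $D\geq3$, the Shor--Yukich theorem improves both to order $(\ln n/n)^{1/D}$, and by Theorem \ref{thm:converse} no common value does better. Corollary \ref{cor:threshold} shows that enlarging the radius by a further factor of order $(\ln n)^{2/(D(D-2))}$ is necessary and sufficient to bring the prefactor down to the order of $W_1$. In the plane the radius has to be enlarged far more, to a size that exceeds every negative power of $n$.

Theorem \ref{thm:main} also gives the sharp constant for the original bound in the plane.

\begin{corollary}
Let $D=2$ and $r=t\,c_*(\ln\sqrt n)^{3/4}/\sqrt n$, where $t>0$ is fixed. The probability that \eqref{eq:FM} holds for all Lipschitz $f$ tends to $1$ if $t>1$, and to $0$ if $t<1$.
\end{corollary}

\begin{proof}
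Here $nr^2/\ln n\to\infty$, $\Phi_n(r)\sim r/t$ and $w(n)=o(r)$. Hence $K_n(r)/r\to1/t$ in probability.
\end{proof}

\section{Conclusion and conjectures}

When its prefactor is tied to its radius, the average-case bound is equivalent to disintegrability, up to universal constants. When the two are separated, the bound holds on the cube with the Kantorovich--Rubinstein prefactor, to first order, at all radii well above the thresholds of Corollary \ref{cor:threshold}.

Two ranges of $s$ are not settled to first order. We have not treated $s\asymp(\ln n/n)^{1/D}$, where the Gaussian tail estimates of Section \ref{sec:cube} are no longer accurate. When $\theta_n$ has a finite positive limit, our upper and lower bounds differ by a factor of up to $2$. In that window a test function has to divide its slope between the two kinds of fluctuation, and we expect the following.

\begin{conjecture}
For each $D\geq2$ there is a continuous function $F_D$ such that, whenever $\theta_n\to\theta\in(0,\infty)$, the ratio $K_n(s)/W_1(\mu,\hmu)$ converges in probability to $F_D(\theta)$. Moreover, $F_D(\theta)>1$ for every $\theta>0$.
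\end{conjecture}

Our proof of Theorem \ref{thm:sobolev} uses all Euclidean reflections, so it does not cover the $\ell^\infty$ metric that is also considered in \cite{FM}. We expect the result to be the same.

\begin{conjecture}
Theorem \ref{thm:sobolev} holds for every norm on $\RB^D$, when balls, Lipschitz constants, $\omega_D$ and the cone are all defined by that norm.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{AGT} L.~Ambrosio, M.~Goldman, and D.~Trevisan. On the quadratic random matching problem in two-dimensional domains. \emph{Electron. J. Probab.}, 27, 2022.

\bibitem{AGK} Y.~Ashlagi, L.-A.~Gottlieb, and A.~Kontorovich. Functions with average smoothness: structure, algorithms, and learning. arXiv:2007.06283, 2020.

\bibitem{BB} F.~Barthe and C.~Bordenave. Combinatorial optimization over two random point sets. In \emph{S\'eminaire de Probabilit\'es XLV}, pages 483--535. Springer, 2013.

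\bibitem{COPW} X.~Cheng, F.~Otto, M.~Palmieri, and A.~Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

\bibitem{DSS} S.~Dereich, M.~Scheutzow, and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:1183--1203, 2013.

\bibitem{DY} V.~Dobri\'c and J.~E.~Yukich. Asymptotics for transportation cost in high dimensions. \emph{J. Theoret. Probab.}, 8:97--118, 1995.

\bibitem{FM} J.~A.~Fill and L.~E.~MacDonald. Disintegration theorem for multifunctions, with applications to empirical Wasserstein distances and average-case statistical bounds. arXiv:2507.01236, 2025.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{Hou} S.~Hou, P.~Kassraie, A.~Kratsios, A.~Krause, and J.~Rothfuss. Instance-dependent generalization bounds via optimal transport. \emph{J. Mach. Learn. Res.}, 24, 2023.

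\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF.~I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

\bibitem{Lions} P.-L.~Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part~1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1:109--145, 1984.

\bibitem{Lopes} O.~Lopes. Radial symmetry of minimizers for some translation and rotation invariant functionals. \emph{J. Differential Equations}, 124:378--388, 1996.

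\bibitem{Maris} M.~Mari\c{s}. On the symmetry of minimizers. \emph{Arch. Ration. Mech. Anal.}, 192:311--330, 2009.

\bibitem{SY} P.~W.~Shor and J.~E.~Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.}, 19:1338--1348, 1991.

\end{thebibliography}

\end{document}
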